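# Threshold Admission to a Multiserver Queue with a Controlled Renewal Stream and an Uncontrolled Poisson Stream

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study admission to a queue with $c$ exponential servers, fed by an uncontrolled Poisson stream of load less than one and by a controlled renewal stream with finite mean interarrival time. An admitted customer who raises the queue length to $k$ earns $g(k)>0$, where $kg(k)$ is nondecreasing for $k\le c$ and $g$ decreases at least geometrically for $k\ge c$. For a Poisson controlled stream, Blanc, de Waal, Nain and Towsley proved that a threshold policy is optimal, both for small discount rates and for the average reward, if $g$ is also nonincreasing for $k\le c$. They conjectured that this extra assumption can be dropped. We find exactly the renewal streams for which threshold optimality holds at all rates and all admissible rewards. With one server, the condition is that the renewal function be convex. With arbitrarily many servers and the extra assumption, it is that the renewal density be nondecreasing and concave. Without the extra assumption, it is that the stream be Poisson; in particular, the conjecture is true. Gamma interarrival times meet the first two conditions exactly when the shape parameter lies in $[1,2]$.

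## 1 Introduction

We consider a station with $c$ exponential servers of rate $\mu$ and an unlimited waiting room. Class 2 customers form a Poisson process and always enter. Class 1 customers form a renewal process, and each may be turned away. Admitting one when $k$ customers are present earns $g(k+1)$. We ask when the discounted or the average reward is maximized by a threshold policy, which admits exactly when the queue length is below a fixed level.

Threshold admission goes back to Naor [9]. For non-Poisson input it was established by Yechiali [16], Stidham [14], Johansen and Stidham [7] and Helm and Waldmann [6]; see also the pricing model of Feinberg and Yang [5]. These results rest on linear or convex congestion costs. Such costs do not describe a reward like the probability of meeting a deadline, which is positive and tends to zero. For Poisson input and the average criterion, other reward structures are treated by Feinberg and Yang [4] and by Sanders et al. [12].

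The closest work is that of Blanc, de Waal, Nain and Towsley [2], who studied our model with a Poisson class 1 stream and no convexity assumption. Their main result [2, Proposition 4.3] gives an optimal threshold for small discount rates under conditions (2.1)–(2.3) below, when the class 2 load is less than one. In [2, Remark 4.1] they conjecture that (2.3) is unnecessary, having checked this for $c\le3$.

This paper makes three contributions. First, it proves that conjecture for every $c$. Second, it extends the theorem of [2] beyond Poisson input, and gives necessary and sufficient conditions on the renewal stream for each of three nested families of instances (Theorem 2.1). We know of no earlier characterization of this kind. Third, it shows that the range of discount rates in [2] cannot be extended past its endpoint, while for the average reward the condition $\sup_k kg(k)<\infty$ of [2, Proposition 6.1] can be weakened to $g(k)\to0$.

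Several tools are borrowed. The root $\beta$ and its role in the tail of the optimality equation come from [2]. The commutation relation (2.5) is classical for birth–death processes; see Chafaï and Joulin [3]. Comparison with excessive functions is standard in optimal stopping and singular control, where the optimality of a single barrier is studied by Alvarez [1], Junca et al. [8] and Saarinen [11]. The passage to the average reward is a vanishing discount argument in the manner of Sennott [13].

Section 2 gives the model and the theorem. Sections 3 and 4 treat the discounted problem with one and with several servers, and Section 5 treats the average reward. Section 6 proves necessity. Section 7 contains applications, and the longer technical proofs are in the Appendix.

## 2 The Model

Class 1 customers arrive at times $0=T_0<T_1<\cdots$. The increments are i.i.d. with law $F$ on $(0,\infty)$ and finite mean $1/\lambda_1$. The renewal function is $H(t)=\sum_{n\ge1}\Pr(T_n\le t)$. Class 2 arrivals have rate $\lambda_2\ge0$. The two streams and the services are independent. With $k$ customers present, the departure rate is $\mu_k=\mu\min(k,c)$.

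We use three conditions on the reward $g:\{1,2,\dots\}\to(0,\infty)$, where $\Psi\in(0,1]$:

$$\mu_kg(k)\le\mu_{k+1}g(k+1),\qquad 1\le k<c,\tag{2.1}$$
$$g(k+1)\le\Psi g(k),\qquad k\ge c,\tag{2.2}$$
$$g(k+1)\le g(k),\qquad 1\le k<c.\tag{2.3}$$

An *instance* is a tuple $(c,\mu,\lambda_2,g,\Psi)$. We pair three families of instances $\mathcal I_1\subset\mathcal I_2\subset\mathcal I_3$ with three conditions on $F$.

| $i$ | Family $\mathcal I_i$ | Condition (H$i$) |
|---|---|---|
| 1 | $c=1$; (2.2) | $H$ is convex |
| 2 | any $c$; (2.1), (2.2), (2.3) | $H$ is convex and its right derivative is concave |
| 3 | any $c$; (2.1), (2.2) | $F$ is exponential |

A policy decides at each $T_n$ on the basis of the past. Let $R_n$ be the reward earned at $T_n$. For $\alpha>0$, a policy is *$\alpha$-optimal* if it maximizes $E\sum_ne^{-\alpha T_n}R_n$ from every initial queue length. It is *average optimal* if it does the same for $\liminf_{T\to\infty}T^{-1}E\sum_{T_n\le T}R_n$. The *threshold policy* $l\in\{0,1,\dots,\infty\}$ admits a customer exactly when fewer than $l$ are present.

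For $n\ge1$, let $\beta_n$ be the unique root in $(0,1)$ of

$$(1-x)(\mu_n-\lambda_2x)=\alpha x,\tag{2.4}$$

and put $\beta=\beta(\alpha)=\beta_c$. Then $\lambda_2\beta_n<\mu_n$. Also, $\Psi\le\beta$ is equivalent to $\alpha\Psi\le(1-\Psi)(c\mu-\lambda_2\Psi)$.

**Theorem 2.1.** *Let $i\in\{1,2,3\}$.*

*(a) Assume (H$i$). For every instance in $\mathcal I_i$ and every $\alpha>0$ with $\Psi\le\beta(\alpha)$, some threshold $l\ge c$ is $\alpha$-optimal. It can be taken finite if $\Psi<\beta(\alpha)$.*

*(b) Assume (H$i$). For every instance in $\mathcal I_i$ with $\lambda_2<c\mu$ and $g(k)\to0$, some finite threshold $l\ge c$ is average optimal.*

*(c) If (H$i$) fails, then $\mathcal I_i$ contains an instance with $\Psi<1$ and $0<\lambda_2<c\mu$ for which no threshold policy is average optimal, and none is $\alpha$-optimal for any sufficiently small $\alpha$.*

Proposition 4.3 of [2] is the case of (a) with exponential $F$, the family $\mathcal I_2$, $\lambda_2<c\mu$ and $\Psi<\beta$.

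### The optimality equation

Let $X_t$ be the queue length when no class 1 customer is admitted, with generator $A$ and semigroup $P_t$. Write $\|\cdot\|$ for the supremum norm, and $\nabla y(k)=y(k-1)-y(k)$ for $k\ge1$. For bounded $z$ on $\{1,2,\dots\}$ put

$$Bz(k)=\lambda_2\big(z(k+1)-z(k)\big)+\mu_{k-1}z(k-1)-\mu_kz(k).$$

Terms with the factor $\mu_0=0$ are omitted throughout. The operator $B$ generates a sub-Markov semigroup $Q_t$. Direct calculation gives $\nabla A=B\nabla$, and both generators are bounded, so

$$\nabla P_t=Q_t\nabla.\tag{2.5}$$

Set $P=\int e^{-\alpha t}P_t\,F(dt)$ and $Q=\int e^{-\alpha t}Q_t\,F(dt)$. Both have norm at most $\rho=\int e^{-\alpha t}F(dt)<1$. The same integrals with $\alpha=0$ are denoted $\bar P$ and $\bar Q$.

Let $W(k)$ and $V(k)$ be the optimal discounted values just before and just after a decision, with $k$ customers present. For any bounded real $g$, discounted semi-Markov decision theory [10] shows that $V$ is the unique bounded solution of the contracting equation

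$$V=PW,\qquad W(k)=\max\{V(k),\,g(k+1)+V(k+1)\}.\tag{2.6}$$

Define
$$d=\nabla V,\qquad w=g-d,\qquad f(k)=w(k+1)^+\quad(k\ge0).$$
A stationary policy is $\alpha$-optimal if and only if it is *greedy* for $w$: at queue length $k$ it admits if $w(k+1)>0$ and rejects if $w(k+1)<0$. Since $W=V+f$,

$$V=\sum_{n\ge1}P^nf=\int e^{-\alpha t}P_tf\,H(dt),\qquad d=Q(d+\nabla f).\tag{2.7}$$

If $g$ is nonincreasing, then (2.6) preserves nonincreasing functions by (2.5), so $d\ge0$.

Suppose now that $H$ is convex. Its right derivative $u$ increases to $\lambda_1$. Let $\nu$ be the measure on $[0,\infty)$ with $\nu([0,t])=u(t)$. Condition (H2) says that $\nu$ has a nonincreasing density on $(0,\infty)$, and (H3) says that $\nu$ is concentrated at $0$. Wald's identity gives $1+H(t)\ge\lambda_1t$, whence

$$\int t\,\nu(dt)=\int_0^\infty(\lambda_1-u(t))\,dt\le1.\tag{2.8}$$

Put $M=\int e^{-\alpha t}P_t\,\nu(dt)$. Fubini's theorem turns (2.7) into

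$$V=\int_0^\infty e^{-\alpha t}P_t\,Mf\,dt.\tag{2.9}$$

Thus $(\alpha-A)V=Mf$, which gives

$$\alpha V(k)+\lambda_2d(k+1)-\mu_kd(k)=Mf(k),\qquad(\alpha-B)d=\nabla Mf.\tag{2.10}$$

Identities (2.7), (2.9) and (2.10) are linear. They hold for any bounded $f$ if $V$ is defined as $\sum_{n\ge1}P^nf$ and $d=\nabla V$.

## 3 Discounted Reward Problem: the Single-Server Case

The main result of this section is the following.

**Proposition 3.1.** *Assume (H1). For an instance in $\mathcal I_1$ with $\Psi\le\beta$, we have $w(1)>0$ and $w(k+1)\le\beta w(k)$ for all $k\ge1$.*

We first give three lemmas, valid for every $c$ and every $F$. Call a bounded $z\ge0$ *excessive* if $(\alpha-B)z\ge0$. From
$$z-Qz=\int F(dt)\int_0^te^{-\alpha s}Q_s(\alpha-B)z\,ds$$
we then get $Qz\le z$, with strict inequality wherever $(\alpha-B)z>0$. Nonnegative constants are excessive. For $n\ge c$, so is
$$z_n(k)=\beta^{(k-n)^+},$$
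because $(\alpha-B)z_n(k)$ is at least $\alpha$ for $k\le n$ and vanishes for $k>n$ by (2.4).

**Lemma 3.1.** *Let $z$ be excessive. If bounded functions $y,m$ satisfy $y=Q(y+m)$ and $m\le(z-y)^+$, then $y\le Qz$. In particular, $d\le Qz$ whenever $g\le z$.*

*Proof.* Since $y+m\le z+(y-z)^+$, we have $y\le Qz+Q(y-z)^+$. As $Qz\le z$, this gives $\|(y-z)^+\|\le\rho\|(y-z)^+\|$. Hence $(y-z)^+=0$ and $y\le Qz$. For the last assertion use (2.7) and $\nabla f\le(g-d)^+$. ∎

**Lemma 3.2.** *Let $y$ be bounded and $n\ge c$. If $(\alpha-B)y(k)\ge0$ for all $k>n$, then $y(k+1)\ge\beta y(k)$ for all $k\ge n$.*

*Proof.* Put $x(k)=y(k+1)-\beta y(k)$. By (2.4), for $k\ge n$,
$$0\le(\alpha-B)y(k+1)=\frac{c\mu}{\beta}\,x(k)-\lambda_2x(k+1).$$
Hence $x(k)\ge(\lambda_2\beta/c\mu)^jx(k+j)$ for all $j\ge1$, and the right side tends to $0$. ∎

**Lemma 3.3.** *For an instance in $\mathcal I_2$ with $\Psi\le\beta$, we have $w(k)>0$ for $1\le k\le c$.*

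*Proof.* Let $z(k)=g(\min(k,c))\,z_c(k)$, so that $z\ge g$. By (2.1) and (2.3), $(\alpha-B)z(k)\ge\alpha g(k)>0$ for $k\le c$. Also $(\alpha-B)z(k)=0$ for $k>c$. Lemma 3.1 gives $d(k)\le Qz(k)<g(k)$ for $k\le c$. ∎

**Proof of Proposition 3.1.** Let $\mathcal C$ be the set of nonincreasing functions $\varphi:\{0,1,\dots\}\to[0,g(1)]$. It is convex, and compact under pointwise convergence. For $\varphi\in\mathcal C$ define
$$V_\varphi=\sum_{n\ge1}P^n\varphi,\qquad d_\varphi=\nabla V_\varphi,\qquad w_\varphi=g-d_\varphi.$$
Since $\nabla\varphi\ge0$, (2.5) and (2.10) give $d_\varphi\ge0$ and
$$(\alpha-B)d_\varphi=\int e^{-\alpha t}Q_t\nabla\varphi\,\nu(dt)\ge0.$$
Lemma 3.2 with $n=c=1$, together with (2.2), yields
$$w_\varphi(k+1)\le\beta w_\varphi(k),\qquad k\ge1.\tag{3.1}$$

Therefore $\varphi\mapsto w_\varphi(\cdot+1)^+$ maps $\mathcal C$ into itself. The map is continuous by dominated convergence, so it has a fixed point $\varphi$ by the Schauder–Tychonoff theorem. For this $\varphi$, the identity $V_\varphi=P(V_\varphi+\varphi)$ is equation (2.6). Thus $V_\varphi=V$, and (3.1) holds for $w$. Lemma 3.3 gives $w(1)>0$. ∎

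## 4 Discounted Reward Problem: the Multiserver Case

For $c>1$, Lemma 3.2 gives no information below $c$, so the fixed point argument is not available. We treat the states above and below $c$ separately.

**Proposition 4.1.** *Assume (H2), and (2.2) with $\Psi\le\beta$. If $n\ge c$ and $w(n)\le0$, then $w(k)\le0$ for all $k\ge n$.*

*Proof.* Write $f=f_-+f_+$, where $f_-$ is the part of $f$ on $\{k<n\}$ and $f_+$ is the part on $\{k\ge n\}$. Let $V_\pm=\sum_{j\ge1}P^jf_\pm$ and $d_\pm=\nabla V_\pm$.

*Step 1: the lower part.* Let $v$ be the nonincreasing density of $\nu$ on $(0,\infty)$. Fix $k>n$, and let $\tau$ be the time at which $X$, started at $k$, first hits $k-1$. The function $f_-$ vanishes on $[k-1,\infty)$. By the strong Markov property,
$$Mf_-(k)=E\Big[1_{\{\tau<\infty\}}\int_0^\infty e^{-\alpha(\tau+s)}v(\tau+s)\,P_sf_-(k-1)\,ds\Big]\le Mf_-(k-1).$$
By (2.10) and Lemma 3.2, $d_-(k+1)\ge\beta d_-(k)$ for $k\ge n$. Hence $r=g-d_-$ satisfies
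$$r(k+1)\le\beta r(k)\quad(k\ge n),\qquad w=r-d_+.\tag{4.1}$$

*Step 2: $r(n)\le0$.* Suppose $r(n)>0$. Then $z=r(n)z_n$ is excessive, and $z\ge r$ on $[n,\infty)$ by (4.1). For every $k\ge1$,
$$\nabla f_+(k)\le f_+(k-1)=1_{\{k>n\}}\big(r(k)-d_+(k)\big)^+\le\big(z(k)-d_+(k)\big)^+.$$
Lemma 3.1 gives $d_+(n)\le Qz(n)<r(n)$. This means $w(n)>0$, a contradiction.

*Step 3: the upper part vanishes.* By Step 2 and (4.1), $r\le0$ on $[n,\infty)$. So for $k\ge n$,
$$V_+(k)+f_+(k)=\max\{V_+(k),\,r(k+1)+V_+(k+1)\}\le\|V_+\|.$$
The bound $V_+(k)+f_+(k)\le\|V_+\|$ is trivial for $k<n$. Since $0\le V_+=P(V_++f_+)$, we obtain $\|V_+\|\le\rho\|V_+\|$. Thus $V_+=0$, and $w=r\le0$ on $[n,\infty)$. ∎

For the states below $c$, and for the finiteness of the threshold, we need a lower bound on $V$.

**Lemma 4.1.** *Assume (H1) and let $g$ be any bounded real function. Then $V(n)\ge\beta_nV(n-1)\ge0$ for $n\ge1$.*

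*Proof.* Let $\tau$ be the passage time of $X$ from $n$ to $n-1$. Since $Mf\ge0$, (2.9) gives $V\ge0$ and $V(n)\ge E[e^{-\alpha\tau}]V(n-1)$. Before $\tau$ the departure rate is at least $\mu_n$. So $\tau$ is stochastically at most the busy period of an M/M/1 queue with rates $\lambda_2$ and $\mu_n$, whose Laplace transform at $\alpha$ is $\beta_n$. ∎

**Proposition 4.2.** *Assume (H3). Let $g$ be a bounded real function that is positive on $[1,c]$ and satisfies (2.1). Then $w(k)>0$ for $1\le k\le c$, for every $\alpha>0$ and $\lambda_2\ge0$.*

*Proof.* Here $Mf=\lambda_1f$. Suppose that $n\le c$ is the smallest index with $w(n)\le0$. Then $f(n-1)=0$ and $d(n)\ge g(n)>0$.

If $n=1$, (2.10) reads $\alpha V(0)+\lambda_2d(1)=0$. This is impossible, because $g(1)>0$ implies $V(0)>0$.

If $n\ge2$, then (2.10), the inequality $w(n-1)>0$ and (2.1) give
$$\alpha V(n-1)+\lambda_2d(n)=\mu_{n-1}d(n-1)<\mu_{n-1}g(n-1)\le\mu_ng(n)\le\mu_nd(n).$$
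On the other hand, Lemma 4.1 gives $d(n)\le(1-\beta_n)V(n-1)$. By (2.4),
$$(\mu_n-\lambda_2)d(n)\le(\mu_n-\lambda_2\beta_n)(1-\beta_n)V(n-1)=\alpha\beta_nV(n-1)\le\alpha V(n-1).$$
The two displays contradict each other. ∎

**Proof of Theorem 2.1(a).** There is an $l\in\{c,c+1,\dots,\infty\}$ such that
$$w(k)>0\iff k\le l.\tag{4.2}$$
For $i=1$ this is Proposition 3.1. For $i=2$ it follows from Lemma 3.3 and Proposition 4.1, and for $i=3$ from Propositions 4.2 and 4.1. The threshold policy $l$ is greedy, hence $\alpha$-optimal.

Now let $\Psi<\beta$ and suppose $l=\infty$. Since $g(k)\to0$ and the departure rate is bounded, $V(k)\to0$. Summing the inequalities $d<g$ gives $V(k)\le\sum_{j>k}g(j)=O(\Psi^k)$. But Lemma 4.1 gives $V(k)\ge\beta^{k-c}V(c)$ for $k\ge c$, and $V(c)>0$. This is a contradiction. ∎

**Remark 4.1.** The conjecture in [2, Remark 4.1] is phrased in terms of the solution $x_c$ of the linear system (4.4)–(4.6) of that paper with $m=0$. It asserts that $x_c(k)+g(k)>0$ for $1\le k\le c$ without (2.3). To obtain this form, replace $g$ beyond $c$ by a large negative constant, so that $f=0$ on $[c,\infty)$. Proposition 4.2 still applies. By (2.10), and by Lemma 3.2 applied to $\pm d$, the vector $(V(0),-d(1),\dots,-d(c+1))$ solves that system. Hence $x_c(k)+g(k)=w(k)>0$.

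## 5 The Average Reward Problem

The following lemma holds for every $F$. It is proved in the Appendix.

**Lemma 5.1.** *Let $\lambda_2<c\mu$, and let $g>0$ satisfy $g(k)\to0$. Let $\alpha_n\downarrow0$, and let $g_n\to g$ uniformly, where each $g_n$ is positive, and nonincreasing on $[c,\infty)$. Let $w_n$ be the function $w$ for the data $(\alpha_n,g_n)$. Along a subsequence, $w_n$ converges pointwise to a function $\bar w$ such that:*

1. *$\bar w(k)<0$ for some $k$;*
2. *every stationary policy that is greedy for $\bar w$ is average optimal for $g$;*
3. *if $\lambda_2>0$, every average optimal deterministic stationary policy is greedy for $\bar w$.*

**Proof of Theorem 2.1(b).** Take $\alpha_n\downarrow0$ and $g_n(k)=g(k)\beta(\alpha_n)^{(k-c)^+}$. Since $\lambda_2<c\mu$, we have $\beta(\alpha_n)\to1$. Together with $g(k)\to0$, this shows that $g_n\to g$ uniformly.

The instance with reward $g_n$ and $\Psi=\beta(\alpha_n)$ lies in $\mathcal I_i$. So $w_n$ satisfies (4.2) for some $l_n\ge c$. By part 1 of Lemma 5.1, $l_n$ equals a finite constant $l$ along a further subsequence. The threshold policy $l$ is then greedy for $\bar w$, and part 2 applies. ∎

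## 6 Necessity of the Conditions

### 6.1 The discount rate

**Proposition 6.1.** *Fix any $F,c,\mu,\lambda_2$, any $\alpha>0$ and any $\Psi\in(\beta,1)$. There is a reward satisfying (2.1)–(2.3) for which no threshold policy is $\alpha$-optimal.*

*Proof.* Let $g=1$ on $[1,c]$, and $g(k)=\varepsilon\Psi^{k-c}$ for $k>c$, where $0<\varepsilon<1$. Since $g$ is nonincreasing, $d\ge0$ and $\nabla W\ge0$. Moreover
$$\nabla W(c)=\max\{d(c),g(c)\}-w(c+1)^+\ge1-\varepsilon.$$
Hence $d(c+1)\ge(1-\varepsilon)Q(c+1,c)$. The matrix entry $Q(c+1,c)$ is positive, so $w(c+1)<0$ for small $\varepsilon$.

If a threshold policy were optimal, we would have $w(k)\le0$ for all $k>c$. Then $\nabla f\le(z_c-d)^+$, and Lemma 3.1 would give $d\le z_c$. Thus $w(k)\ge\varepsilon\Psi^{k-c}-\beta^{k-c}>0$ for large $k$, a contradiction. ∎

### 6.2 The renewal stream

Call an instance *inverted* if $\Psi<1$, $0<\lambda_2<c\mu$, and there are $p<q$ and $\delta>0$ such that $w(p)\le-\delta$ and $w(q)\ge\delta$ for all small $\alpha$. No threshold policy is then greedy for $w$, nor for any limit of $w$ as $\alpha\downarrow0$. By part 3 of Lemma 5.1, an inverted instance has all the properties in Theorem 2.1(c). Since the families are nested, that statement follows from the next one.

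**Proposition 6.2.**

1. *If (H1) fails, $\mathcal I_1$ contains an inverted instance.*
2. *If (H1) holds and (H2) fails, $\mathcal I_2$ contains an inverted instance.*
3. *If (H1) holds and (H3) fails, $\mathcal I_3$ contains an inverted instance with $c=2$.*

The proof uses two lemmas, proved in the Appendix. The first lets us work on finitely many states with $\alpha=\lambda_2=0$.

**Lemma 6.1.** *Fix $c$, $\mu$ and $N\ge c$, and take $\lambda_2=0$ in $Q_t$. Let $g_0$ be positive and nonincreasing on $[1,N]$ and satisfy (2.1). Suppose that $f$ vanishes on $[N,\infty)$ and that*
$$f(k-1)=\big(g_0(k)-d(k)\big)^+\quad(1\le k\le N),\qquad\text{where } d=\int Q_t\nabla f\,H(dt).\tag{6.1}$$
*If $(g_0-d)(p)<0<(g_0-d)(q)$ for some $p<q\le N$, then $\mathcal I_2$ contains an inverted instance with the same $c$ and $\mu$.*

Write $\mathrm{Po}(n;x)=e^{-x}x^n/n!$. A Poisson variable $Z$ of mean $bt$ satisfies
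$$\Pr(Z\le ab)\le e^aEe^{-Z/b}\le e^{a-t/2}\qquad(b\ge1,\ a>0).\tag{6.2}$$

**Lemma 6.2.** *Let $L(t)=O(1+t)$ be the distribution function of a measure on $[0,\infty)$, and put $\kappa(n)=\int\mathrm{Po}(n;bt)\,L(dt)$. If $L$ is not convex, there are $s,\delta>0$ and $a>0$ such that for all large $b$ one can find integers $2\le p<q\le ab$ with*
$$b\kappa(p)\ge s+\delta,\qquad b\kappa(q)\le s-\delta.$$
*If $L$ is not concave, the same holds with $b\kappa(p)\le s-\delta$ and $b\kappa(q)\ge s+\delta$.*

**Proof of Proposition 6.2, part 1.** Apply Lemma 6.2 to $L=H$. Take $c=1$, $\mu=b$ and $N=\lfloor ab\rfloor+1$. Put $g_0(1)=1$ and $g_0(k)=s/b$ for $2\le k\le N$. This function is nonincreasing once $b\ge s$.

With $\lambda_2=0$ we have $Q_t(k,j)=\mathrm{Po}(k-j;bt)$ for $j\le k$. Setting $\kappa(-1)=0$, the function $d$ of (6.1) is
$$d(k)=\kappa(k-1)f(0)+\sum_{j=1}^k\big(\kappa(k-j-1)-\kappa(k-j)\big)f(j).\tag{6.3}$$

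We claim that $\omega_b=\sum_{n=0}^N|\kappa(n)-\kappa(n-1)|$ tends to $0$ as $b\to\infty$. Indeed, by unimodality, the sum $\sum_{n=0}^N|\mathrm{Po}(n;bt)-\mathrm{Po}(n-1;bt)|$ is at most $2\max_n\mathrm{Po}(n;bt)$, which tends to $0$ for $t>0$. By (6.2) the sum is also at most $2e^{a+1-t/2}$. Since $H$ has no mass at $0$, the claim follows by dominated convergence.

Consider the box of functions with $0\le f(0)\le2$, $0\le f(j)\le2s/b$ for $1\le j<N$, and $f=0$ on $[N,\infty)$. On this box, (6.3) gives
$$|d(k)-\kappa(k-1)f(0)|\le2s\omega_b/b,\qquad1\le k\le N.$$
So for large $b$ the continuous map $f\mapsto\big((g_0-d)^+(j+1)\big)_{0\le j<N}$ sends the box into itself. Brouwer's theorem provides a solution of (6.1).

Since $\kappa(0)\le\omega_b$, this solution has $f(0)\to1$ as $b\to\infty$. Uniformly in $1\le n<N$,
$$b\,(g_0-d)(n+1)=s-b\kappa(n)f(0)+o(1).$$
For large $b$ this is negative at $n=p$ and positive at $n=q$. Lemma 6.1 applies. ∎

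**Proof of Proposition 6.2, part 2.** Take $\alpha=\lambda_2=0$, so that $M=\int P_t\,\nu(dt)$. As in (2.10), the function $d$ of (6.1) satisfies $-Bd=\nabla Mf$. Summation gives
$$\mu_kd(k)=Mf(0)-Mf(k),\qquad Mf(0)=\lambda_1f(0).\tag{6.4}$$
We construct an $f$ with a narrow peak at $c-1$. Above $c$, the function $Mf$ will then reproduce the shape of $\nu$.

*Step 1: parameters.* Apply Lemma 6.2 to $L=u$. The number $\kappa^*=\sup_{n\ge1}\kappa(n)$ is positive, and it tends to $0$ as $b\to\infty$ because $\nu$ is finite. Fix $b$ so large that $p$ and $q$ exist and
$$b>3\lambda_1,\qquad3\kappa^*\le b,\qquad5\lambda_1\kappa^*<\delta.$$
From now on $c\to\infty$ with $b$ fixed. Put
$$\mu=\frac bc,\quad N=c+\lfloor ab\rfloor,\quad\varepsilon=\frac{\lambda_1}{10bc},\quad\theta=\int e^{-\mu t}\nu(dt),\quad\theta'=\int e^{-2\mu t}\nu(dt).$$
Both $\theta$ and $\theta'$ increase to $\lambda_1$.

*Step 2: the states up to $c$.* On $[0,c]$ let $\varphi=\varphi_0+\varepsilon\varphi_1$, where
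$$\varphi_0(k)=\frac1{(k+1)(k+2)}+\frac{\mu}{\theta(k+1)},\qquad\varphi_1(k)=\frac{k!}{(c-1)!}\Big(\frac\mu\theta\Big)^{k-c+1}.$$
Both functions are convex. We have $\varphi_1(c-1)=1$ and $\varphi_1(c)=b/\theta$. For large $c$,
$$\varphi_1(0)\le\Big(\frac{e\theta c}{b(c-1)}\Big)^{c-1}\le1,$$
so $\varphi_1\le1$ on $[0,c-1]$. A calculation gives
$$\mu_k\varphi(k-1)-\theta\varphi(k)=\frac{\mu^2}\theta-\frac\theta{(k+1)(k+2)},\qquad1\le k\le c,\tag{6.5}$$
which increases with $k$.

Let $\Delta$ denote the forward difference. Started at $k\le c$, the variable $X_t$ is binomial with parameters $k$ and $e^{-\mu t}$. Hence $\Delta^jP_t\varphi(k)=e^{-j\mu t}P_t\Delta^j\varphi(k)$ whenever $k+j\le c$. It follows that $M\varphi$ is convex on $[0,c]$ and that
$$\Delta M\varphi(k)\le\theta\Delta\varphi(k)\quad(k<c),\qquad\Delta^2M\varphi(0)=\theta'\Delta^2\varphi(0)\ge\theta'/4.\tag{6.6}$$

Define
$$\tilde g(k)=\varphi(k-1)+\frac{M\varphi(0)-M\varphi(k)}{\mu_k},\qquad1\le k\le c.$$
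By (6.5) and the first inequality in (6.6), $\tilde g$ satisfies (2.1). By convexity and the second inequality, uniformly in $1\le k<c$,
$$\begin{aligned}\tilde g(k)-\tilde g(k+1)&=\varphi(k-1)-\varphi(k)+\frac{\sum_{j=0}^{k-1}\big(\Delta M\varphi(k)-\Delta M\varphi(j)\big)}{\mu k(k+1)}\\&\ge-\varepsilon+\frac{\theta'}{4bc}=\Big(\frac32+o(1)\Big)\varepsilon.\end{aligned}\tag{6.7}$$

*Step 3: the states above $c$.* Let $f=\varphi$ on $[0,c-1]$ and $f=0$ on $[N,\infty)$. Determine the remaining values from
$$f(k-1)=\frac1b\Big(Mf(k)-\frac{\varepsilon s}b\Big)^+,\qquad c<k\le N.\tag{6.8}$$
This system is a contraction with constant $\lambda_1/b<1$, so it has a solution. Set
$$g_0(k)=f(k-1)+d(k)\quad(k\le c),\qquad g_0(k)=\frac1b\Big(\lambda_1f(0)-\frac{\varepsilon s}b\Big)\quad(c<k\le N).$$
By (6.4),
$$(g_0-d)(k)=\frac1b\Big(Mf(k)-\frac{\varepsilon s}b\Big),\qquad c<k\le N.\tag{6.9}$$
Thus (6.1) holds.

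*Step 4: the signs.* Let $f_-$ be the part of $f$ on $[0,c-1]$, and $f_+=f-f_-$. We claim that for each fixed $n\ge1$,
$$\frac{Mf_-(c-1+n)}\varepsilon\longrightarrow\sum_{j\ge0}\Big(\frac{\lambda_1}b\Big)^j\kappa(n+j).\tag{6.10}$$

Consider first the contribution of $\varphi_0$. Started at $c-1+n$, the variable $X_t$ stochastically dominates a binomial variable $Y$ with parameters $c$ and $x=e^{-\mu t}$. The function $\varphi_0$ is decreasing, and for $t\le1/\mu$,
$$E\varphi_0(Y)\le\frac1{(cx)^2}+\frac\mu{\theta cx}=O(c^{-2}).$$
For $t>1/\mu$ we use $\varphi_0\le1$ and $\nu((1/\mu,\infty))=o(\mu)$, which follows from (2.8). So $\varphi_0$ contributes $o(\varepsilon)$ to $Mf_-(c-1+n)$.

As for $\varphi_1$, it is bounded by $1$ on $[0,c-1]$, and $\varphi_1(c-1-j)\to(\lambda_1/b)^j$. The number of departures by time $t$ converges in law to a Poisson variable of mean $bt$. Dominated convergence proves (6.10).

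The limit in (6.10) lies between $\kappa(n)$ and $\kappa(n)+3\lambda_1\kappa^*/(2b)$. For large $c$, therefore, $Mf_-\le2\kappa^*\varepsilon$ on $[c,N]$. By (6.8),
$$\|f_+\|\le\frac{2\kappa^*\varepsilon}{b-\lambda_1}\le\frac{3\kappa^*\varepsilon}b\le\varepsilon.$$
Since $M$ has norm $\lambda_1$, for large $c$ we get
$$\Big|\frac{Mf(c-1+n)}\varepsilon-\kappa(n)\Big|\le\frac{5\lambda_1\kappa^*}b<\frac\delta b,\qquad1\le n\le\lfloor ab\rfloor+1.\tag{6.11}$$
By (6.9), $g_0-d$ is negative at $c-1+p$ and positive at $c-1+q$.

*Step 5: $g_0$ is admissible.* We have $g_0=\tilde g$ on $[1,c-1]$, and
$$g_0(c)-\tilde g(c)=M(c,c)\big(\varphi(c)-f(c)\big)/b.$$
Here $M(c,c)\le\theta$ and $0\le f(c)\le\varepsilon\le\varphi(c)$. So this difference lies between $0$ and $\theta\varphi(c)/b=(1+o(1))\varepsilon$. Hence $g_0$ satisfies (2.1), and by (6.7) it is nonincreasing on $[1,c]$ for large $c$.

Next, (6.11) gives $Mf(c)\le3\kappa^*\varepsilon\le b\varepsilon$. Since $f(c-1)\ge\varepsilon$,
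$$g_0(c)-g_0(c+1)\ge f(c-1)-Mf(c)/b\ge0.$$
Finally $g_0(N)>0$ for large $c$, because $f(0)\ge1/2$. Lemma 6.1 applies. ∎

**Proof of Proposition 6.2, part 3.** Take $c=2$, $\mu=1$, $\lambda_2\in[1,2)$ and $\alpha\le1$. Let $g(1)=\varepsilon\in(0,1]$ and $g(k)=2^{2-k}$ for $k\ge2$. This instance lies in $\mathcal I_3$, with $\Psi=1/2$.

Lemma 3.1 with $z\equiv1$ gives $w(2)\ge1-\bar Q1(2)$. The right side is positive because $B1(2)=-1$. As $\nu$ has mass on $(0,\infty)$, we also have
$$M(0,1)\ge\int e^{-t}P_t(0,1)\,\nu(dt)>0.$$
Both lower bounds are continuous and positive for $\lambda_2\in[1,2]$. So $w(2)\ge\delta_1$ and $M(0,1)\ge\delta_2$, with positive constants independent of $\alpha,\lambda_2,\varepsilon$. Equation (2.10) at $k=0$ yields
$$\lambda_2d(1)\ge\delta_1\delta_2-\alpha V(0).$$

Under any policy the queue dominates a copy of $X$ that is independent of the class 1 arrivals. Also $g(k+1)\le2^{1-k}$ for all $k\ge0$. Therefore
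$$\alpha V(0)\le\alpha\int_0^\infty e^{-\alpha t}E_0[2^{1-X_t}]\,u(t)\,dt\ \xrightarrow[\alpha\downarrow0]{}\ \lambda_1E[2^{1-X_\infty}],$$
where $X_\infty$ has the stationary M/M/2 law. The limit tends to $0$ as $\lambda_2\uparrow2$. Fix $\lambda_2$ so that it is below $\delta_1\delta_2/2$. Then $d(1)\ge\delta_1\delta_2/4$ for small $\alpha$. With $\varepsilon=\min(1,\delta_1\delta_2/8)$, the instance is inverted at $p=1$, $q=2$. ∎

This completes the proof of Theorem 2.1. The counterexamples concern exact optimality; they do not estimate how much the best threshold policy loses.

## 7 Applications

Write $\hat F$ and $\hat\nu$ for Laplace–Stieltjes transforms. By uniqueness of these transforms, (H1) holds exactly when there is a finite positive measure $\nu$ with
$$\hat\nu(s)=\frac{s\hat F(s)}{1-\hat F(s)},\qquad s>0.\tag{7.1}$$
The computations in the first two examples are routine renewal theory.

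**Example 1 (exponential phases).** For a sum of two independent exponential times with rates $a$ and $b$, (7.1) gives $\nu(dt)=ab\,e^{-(a+b)t}dt$. So (H2) holds and (H3) fails. For three phases with rates $1,1,4$ it gives $\nu(dt)=4te^{-3t}dt$. So (H1) holds and (H2) fails. The three conditions are therefore distinct.

Under (H1) we have $\hat\nu\le\lambda_1$, that is, $\hat F(s)\le\lambda_1/(\lambda_1+s)$. Comparing second-order terms as $s\downarrow0$ gives $ET_1^2\le2/\lambda_1^2$. Thus every law whose coefficient of variation exceeds one violates (H1). This includes the hyperexponential laws used to model overflow traffic.

**Example 2 (gamma arrivals).** Let $F$ be a gamma law with shape $\gamma>0$. We may take its rate to be $1$.

**Proposition 7.1.** *Condition (H2) holds if $1\le\gamma\le2$. Otherwise (H1) fails.*

*Proof.* The right side of (7.1) is $\chi(1+s)$, where $\chi(x)=(1-x)/(1-x^\gamma)$. The case $\gamma=1$ is the exponential law, and $\gamma=2$ is covered by Example 1. For $\gamma<1$, $\chi(x)\to\infty$ as $x\to\infty$, so (H1) fails.

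For $1<\gamma<2$, the function $\chi$ is analytic off $(-\infty,0]$ and continuous up to each side of the cut. It is $O(|x|^{1-\gamma})$ at infinity. Cauchy's formula gives
$$\chi(x)=\int_0^\infty\frac{\omega(y)}{x+y}\,dy,\qquad\omega(y)=\frac{-(1+y)y^\gamma\sin\pi\gamma}{\pi|1-y^\gamma e^{i\pi\gamma}|^2}>0.$$
So $\nu$ has the decreasing density $\int_0^\infty e^{-(1+y)t}\omega(y)\,dy$.

For $\gamma>2$, suppose that (H1) holds. A finite abscissa of convergence of the transform of a positive measure is a singular point [15, Chapter II, §5]. Since $\chi$ is analytic along $(0,\infty)$, we get $\chi(x)=\int e^{(1-x)t}\nu(dt)$ for all $x>0$. As $\chi$ is not constant, $\chi''$ is then positive and nonincreasing. But $\chi''(x)\to0$ as $x\downarrow0$, a contradiction. ∎

For instance, a Poisson stream dealt cyclically to $m$ stations gives each of them gamma arrivals of shape $m$. The theorem of [2] remains true at such a station for $m=2$ and fails for every $m\ge3$.

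**Example 3 (deadlines).** As in [2, Section 7], let service be first come, first served. Let $g(k)$ be the probability that a customer entering in position $k$ finishes within an independent deadline $D\in(0,\infty)$. The average reward is then the rate of class 1 customers who finish on time.

Whatever the law of $D$, the function $g$ is positive, constant on $[1,c]$, nonincreasing, and tends to zero. By Theorem 2.1(b), a finite threshold maximizes this rate whenever $\lambda_2<c\mu$ and the class 1 stream satisfies (H2).

## A Appendix

**Proof of Lemma 5.1.** A subscript $n$ refers to the data $(\alpha_n,g_n)$. Let $G=\sup_n\|g_n\|$.

*Step 1: $d_n$ is uniformly bounded.* Lemma 3.1 gives $d_n\le G$. For a lower bound let $z(k)=C_0/\mu_k$, with $C_0>0$ so large that $z(k)-z(k+1)\ge G$ for $k<c$. This function is excessive for every $\alpha$, and $z(k)-z(k+1)\ge g_n(k+1)-g_n(k)$ for all $k$. If $W$ is formed from any bounded $V$ as in (2.6), then
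$$\nabla W(k)\ge\min\{\nabla V(k),\ g_n(k)-g_n(k+1)+\nabla V(k+1)\}.$$
So $\nabla V\ge-z$ implies $\nabla W\ge-z$, and then $\nabla PW=Q\nabla W\ge-z$. Iterating (2.6) from $V=0$ shows that $d_n\ge-z$. Hence $\|d_n\|\le C$ for some constant $C$.

*Step 2: the limit equation.* Along a subsequence, $V_n-V_n(0)$ converges pointwise to a function $h$, and $\eta_n=(1-\rho_n)V_n(0)\in[0,G]$ converges to some $\eta$. Put
$$\bar d=\nabla h,\qquad\bar w=g-\bar d,\qquad\bar f(k)=\bar w(k+1)^+.$$
Whatever the initial state, the number of jumps of $X$ before $T_1$ is dominated by the number $J$ of points of a Poisson process of rate $\lambda_2+c\mu$ in $[0,T_1]$. Since $EJ<\infty$, dominated convergence in (2.6) gives
$$h+\eta=\bar P(h+\bar f).\tag{A.1}$$

*Step 3: $\eta>0$.* Start empty, and admit only customers who find the system empty. Under the usual coupling the queue is at most $X_t+1$, where $X_0=0$ and $X$ is independent of the class 1 arrivals. Since $\lambda_2<c\mu$, there is an $N$ with $\Pr(X_t<N)\ge1/2$ for all $t$. By (2.5), $P(k,0)\ge P(N,0)$ for $k\le N$. Summing over arrivals gives
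$$V_n(0)\ge\frac{g_n(1)P(N,0)}{2(1-\rho_n)}.$$
Therefore $\eta\ge g(1)\bar P(N,0)/2>0$.

*Step 4: $h$ is bounded above.* Choose $N'\ge1$ such that $g_n(k+1)\le\eta/2$ for all $k\ge N'$ and all large $n$. For such $k$ and $n$,
$$W_n(k)\le\eta/2+\rho_n\|W_n\|\le\|W_n\|+\eta/2-\eta_n\le\|W_n\|-\eta/4.$$
Thus $\|W_n\|=\max_{k<N'}W_n(k)\le V_n(0)+CN'+G$, and so $h\le CN'+G$.

*Step 5: part 1.* Suppose $\bar w\ge0$ everywhere, so that $\bar d(k)^+\to0$. By Step 4,
$$\sum_{j\le k}|\bar d(j)|=2\sum_{j\le k}\bar d(j)^++h(k)=o(k).$$
We can therefore choose $k_m\ge2m$ with $\sum_{|j|\le m}|\bar d(k_m+j)|\le1/m$. By (A.1),
$$\eta=E_{k_m}\big[h(X_{T_1})-h(k_m)+\bar f(X_{T_1})\big].$$
On $\{J<m\}$ the integrand is at most $2/m+\sup_{k>m}g(k)$. It is always at most $C(J+1)+G$. Letting $m\to\infty$ gives $\eta\le0$, contrary to Step 3.

*Step 6: part 2.* With reward $g$ and initial queue length $k$, the $\alpha_n$-discounted reward of any policy is at most $W_n(k)+\|g-g_n\|/(1-\rho_n)$. Also $\alpha_n/(1-\rho_n)\to\lambda_1$. For nonnegative rewards, the lower average reward is at most the lower limit, as $\alpha\downarrow0$, of $\alpha$ times the discounted reward [15, pp. 181–182]. So no policy has average reward above $\lambda_1\eta$.

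Now take a deterministic stationary policy with actions $a(k)\in\{0,1\}$. The queue lengths $\xi_m$ found at the times $T_m$ form a Markov chain with kernel $\Pi(k,\cdot)=\bar P(k+a(k),\cdot)$. The one-step reward is $r(k)=a(k)g(k+1)$. With $\tilde h=h+\bar f$, (A.1) gives
$$r+\Pi\tilde h-\tilde h=\eta-\ell,\qquad\ell(k)=\bar w(k+1)^+-a(k)\bar w(k+1)\ge0.\tag{A.2}$$
The policy is greedy exactly when $\ell\equiv0$. Randomizing at ties preserves (A.2) with $\ell\equiv0$.

For a greedy policy, sum (A.2) over the $m$ with $T_m\le T$ and take expectations. This is legitimate because the increments of $\tilde h(\xi_m)$ have uniformly bounded conditional absolute means, and $H(T)<\infty$. We obtain
$$E\sum_{T_m\le T}R_m\ge\eta\,(1+H(T))+\tilde h(\xi_0)-\sup\tilde h.$$
The supremum is finite by Step 4, and $H(T)/T\to\lambda_1$. Hence the policy attains $\lambda_1\eta$.

*Step 7: part 3.* If $\lambda_2>0$, the kernel $\Pi$ is irreducible. The number of class 1 arrivals in $[0,T]$, divided by $T$, tends to $\lambda_1$ almost surely and in $L^1$. If $\Pi$ is not positive recurrent, the average reward is therefore $0$, since $r(k)\to0$.

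Otherwise the average reward is $\lambda_1\pi r$, where the invariant law $\pi$ has full support. Under $\pi$, the difference $\tilde h(\xi_1)-\tilde h(\xi_0)$ is integrable and its two terms have the same law, so it has mean zero. By (A.2), $\pi r=\eta-\pi\ell$. Optimality thus forces $\ell\equiv0$. ∎

**Proof of Lemma 6.1.** With $\lambda_2=0$, the matrix $Q_t$ is lower triangular and decays exponentially on $[1,N]$. So $d=\sum_{n\ge1}\bar Q^n\nabla f$ is finite, and it solves
$$d=\bar Q(d+\nabla f)\ \text{ on }[1,N],\qquad f(k-1)=(g_0-d)^+(k),\qquad f(N)=0.\tag{A.3}$$

This system has only one solution. To see this, given a solution put $V(k)=-\sum_{j\le k}d(j)$ and $W=V+f$ on $[0,N]$. Then $W(k)=\max\{V(k),g_0(k+1)+V(k+1)\}$ for $k<N$, and $W(N)=V(N)$. By (2.5), $V-\bar PW$ is constant on $[0,N]$. Let $\operatorname{sp}$ denote maximum minus minimum on $[0,N]$. Since $\bar P(k,0)\ge\bar P(N,0)>0$ for $k\le N$, any two solutions satisfy
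$$\operatorname{sp}(V-V')\le\big(1-\bar P(N,0)\big)\operatorname{sp}(W-W')\le\big(1-\bar P(N,0)\big)\operatorname{sp}(V-V').$$
Hence $d=d'$.

For small $\varepsilon>0$, consider the instance with $\lambda_2=\varepsilon$, $\Psi=1-\varepsilon$ and
$$g_\varepsilon(k)=g_0(\min(k,N))\,(1-\varepsilon)^{(k-c)^+}\,\varepsilon^{(k-N)^+}.$$
It belongs to $\mathcal I_2$. As $g_\varepsilon$ is nonincreasing, Section 2 and Lemma 3.1 give $0\le d_{\alpha,\varepsilon}\le g_0(1)$. In particular $f_{\alpha,\varepsilon}(N)\le\varepsilon g_0(N)$.

As $(\alpha,\varepsilon)\to(0,0)$, the operator $Q$ converges in norm to the operator $\bar Q$ of (A.3). So every limit point of $d_{\alpha,\varepsilon}$ on $[1,N]$ solves (A.3). By uniqueness, $w_{\alpha,\varepsilon}\to g_0-d$ on $[1,N]$. Any sufficiently small fixed $\varepsilon$ therefore gives an inverted instance. ∎

**Proof of Lemma 6.2.** Let $x>0$ be a continuity point of $L$. The law of large numbers, (6.2) and dominated convergence give $\sum_{n\le xb}\kappa(n)\to L(x)$ as $b\to\infty$.

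Suppose that $L$ is not convex. It is right-continuous and its continuity points are dense. So there are continuity points $0<t_1<t_2<t_3$ whose chord slopes
$$s_j=\frac{L(t_{j+1})-L(t_j)}{t_{j+1}-t_j},\qquad j=1,2,$$
satisfy $s_1>s_2\ge0$. The average of $b\kappa(n)$ over $t_jb<n\le t_{j+1}b$ tends to $s_j$. Take $s=(s_1+s_2)/2$, $\delta=(s_1-s_2)/4$ and $a=t_3$. Let $p$ maximize $\kappa$ over the first range, and let $q$ minimize it over the second. The nonconcave case is symmetric. ∎
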